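# Two-Node Graphs Are the Worst Case: Estimating Graph Kernels from Stitched Random-Walk Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Random Features (GRFs) estimate a kernel $g(\mathbf W)$ of the normalized adjacency matrix from random walks, and GRFs++ stitch several such estimates into a product. We determine, for every continuous $g$ and up to absolute constants, how many walk steps this task needs on weighted undirected graphs. We consider estimators that draw their number of steps in advance and observe visited nodes and their degrees, but not edge weights. Error means the worst-case Frobenius mean squared error per node.

Our main theorem says that an unbiased estimator for two-node graphs, with $n\ge1$ expected steps per node, yields an unbiased stitched estimator for **all** graphs, with $O(n)$ steps per node and no larger error. Given its graph-independent coefficients, the estimator is applied to a vector in time nearly linear in the number of steps. For a finite unbiased budget, it is sufficient that $g(\cos\theta)$ have a Hölder continuous derivative, and necessary that it have a continuous one. If bias is allowed, the optimal error is of the order of the squared modulus of continuity of $g(\cos\theta)$ at $n^{-1/2}$.

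In particular, a degree-$d$ polynomial bounded by one needs $O(d^2/\varepsilon^2)$ steps per node for error $\varepsilon^2$. In the worst case this is optimal even with adjacency-list access, while GRFs++ of any fixed stitching degree need $2^{\Omega(d)}$ steps per node.

## 1 Introduction & Related Work

Many kernels on the nodes of a graph have the form $g(\mathbf W)$, where $\mathbf W$ is the normalized adjacency matrix. GRFs [1, 2] expand $g$ in a power series and estimate its terms with random walks. Choromanski, Dubey, Sehanobish and Reid [3] introduced GRFs++, which multiply $2l$ independent estimates of $g^{1/2l}(\mathbf W)$ and allow general distributions of walk lengths. They also observed that re-using one set of walks in all factors works well, although it gives up unbiasedness.

These mechanisms depend on Taylor coefficients, which can be a poor description of a kernel. The Chebyshev polynomial $T_d$ is bounded by one on the spectrum, but its coefficients are exponentially large and alternate in sign. A compactly supported band-pass filter is not given by a power series at all. This leaves a basic question: *which kernels can be estimated without bias from random walks, and at what cost?*

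There is an evident obstruction. On a graph with two nodes, a step is a coin flip, so $g$ must at least be estimable from coin flips. We prove that this is the only obstruction, up to a constant factor in the number of steps per node. Our estimator uses the three ingredients of [3]: stitching, a general termination law, and re-use of walks. Here the re-use is exactly unbiased.

The closest algorithmic work concerns spectral density estimation. Braverman, Krishnan and Musco [4] run the Chebyshev recurrence with sampled matrix-vector products, which already gives a cost polynomial in the degree. Jin et al. [5] construct sparsifiers with $O(N/\varepsilon^2)$ edges for graphs on $N$ nodes and prove a nearly matching lower bound. Applying a degree-$d$ polynomial to such a sparsifier is biased and takes $d$ passes over it. Jin et al. [6] prove exponential lower bounds for estimating spectra from non-adaptive walks. Random wavelet features [7] treat general kernels by filtering random signals on the whole graph. We know of no earlier kernel-by-kernel characterization of the cost.

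Several of our tools come from elsewhere. Products of random elementary factors with a quadratic cost appear in Hamiltonian simulation [8]. Averaging over assignments of one sample is the idea behind U-statistics [9]. Debiasing by random truncation is standard [10] and has been used with Chebyshev series [11]. The scalar problem is a relative of the Bernoulli factory [12]. Higher derivatives of matrix functions are studied in [13, 14] and used for bias reduction in [15]. Our key estimate, Lemma 3.4, bounds such derivatives in random directions using only the values of the function close to each eigenvalue.

The paper proceeds as follows:

1. Sec. 2 defines the model and the estimator.
2. Sec. 3 states the reduction to two nodes, its consequences and the lower bounds.
3. Sec. 4 gives examples and Sec. 5 concludes.
4. The Appendix contains all proofs.

## 2 Stitching with re-used walks

### 2.1 Preliminaries: kernels and walk schemes

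A graph has $N$ nodes, symmetric weights $w(u,v)\ge0$, and degrees $\deg(u)=\sum_v w(u,v)>0$. Loops are allowed. Put
$$\mathbf W(u,v)=\frac{w(u,v)}{\sqrt{\deg(u)\deg(v)}}.$$
The spectrum of $\mathbf W$ lies in $[-1,1]$. A *kernel* is a continuous function $g:[-1,1]\to\mathbb R$.

Write $\tilde g(\theta)=g(\cos\theta)$ for $\theta\in\mathbb R$. Let $\Lambda(g)$ be the Lipschitz constant of $\tilde g$, and let
$$\mathrm{osc}_g(\delta)=\max_{|\theta-\theta'|\le\delta}|\tilde g(\theta)-\tilde g(\theta')|.$$
The letters $C,c$ denote positive absolute constants that may change from line to line. For a random matrix, $\mathrm{Var}(\mathbf Z)=\mathbb E\|\mathbf Z-\mathbb E\mathbf Z\|_F^2$.

A *step* from $u$ returns $v$ with probability $\nu_{uv}=w(u,v)/\deg(u)$ and reveals both degrees. A **walk scheme** first draws its total number of steps from a law that depends on the graph only through $N$. It then takes these steps, choosing each starting node as it likes, and outputs a matrix $\widehat{\mathbf K}$. Its **error** on a class of graphs is
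$$\sup\ \frac1N\,\mathbb E\|\widehat{\mathbf K}-g(\mathbf W)\|_F^2 .$$
On unweighted graphs, GRFs and GRFs++ with any termination law are walk schemes.

As in Option III of [3], our output is a linear operator stored through sparse factors. Running times count arithmetic operations and steps. Scalar coefficients that do not depend on the graph are treated as precomputed.

The **two-node graphs** are
$$\mathbf W_p=\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix},\qquad 0\le p\le1,$$
with eigenvalues $1$ and $1-2p$.

### 2.2 From GRFs++ to the new estimator

#### 2.2.1 Steps as rank-one matrices

For a step $e=(u,v)$ and a choice of sign, set
$$\mathbf X_e=\mathbf b\mathbf b^\top,\qquad \mathbf b=\frac{\sqrt{\deg(v)}\,\mathbf e_u\mp\sqrt{\deg(u)}\,\mathbf e_v}{\sqrt{2(\deg(u)+\deg(v))}}.$$
Adding the contributions of $(u,v)$ and $(v,u)$, and using $\|\mathbf b\|\le1$, gives
$$\mathbf A:=\sum_e\nu_e\mathbf X_e=\tfrac12(\mathbf I\mp\mathbf W),\qquad \sum_e\nu_e\mathbf X_e^2\preceq\mathbf A\preceq\mathbf I. \tag{1}$$
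The sampling noise is therefore small where $\mathbf A$ is small. Each sign will handle one end of the spectrum of $\mathbf W$.

A *sample of intensity* $\mu$ takes an independent $\mathrm{Poisson}(\mu)$ number of steps from each node. The numbers of occurrences of the different steps $e$ are then independent $\mathrm{Poisson}(\mu\nu_e)$ variables.

#### 2.2.2 The stitching recurrence

Fix $b=9/8$ and $\kappa=4/b$. Define polynomials $V_t$ of degree $t$ by
$$V_t(b\sin^2\phi)=\frac{\cos((2t+1)\phi)}{\cos\phi}.$$
For $\ell\ge1$, a **run** for $f=\sum_{t=0}^{\ell}c_tV_t$ is the following random linear map.

> **Algorithm 1.** Input: a sample of intensity $\mu$ and a vector $\mathbf x$.
>
> 1. Assign each sampled step independently and uniformly to one of $\ell$ batches. Let $\widehat{\mathbf A}_t$ be $\ell/\mu$ times the sum of the matrices $\mathbf X_e$ in batch $t$.
> 2. Set $\mathbf u_0=0$ and $\mathbf v_0=\mathbf x$. For $t=1,\dots,\ell$, set $\mathbf u_t=\mathbf u_{t-1}+\mathbf v_{t-1}$ and $\mathbf v_t=\mathbf v_{t-1}-\kappa\widehat{\mathbf A}_t\mathbf u_t$.
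> 3. Output $\sum_t c_t\mathbf v_t$.

By Poisson thinning, the batches are independent. A run thus stitches $\ell$ independent sparse block factors, in expected time $O(N(\mu+\ell))$. Put
$$\Gamma(f)=\max_{s,\phi}\Big|\sum_{t\ge s}c_te^{it\phi}\Big|.$$

**Lemma 2.1 (One run).** *A run is unbiased for $f(\mathbf A)$, and its variance is at most $9N\Gamma(f)^2(e^{32\ell^2/\mu}-1)$. If $|f|\le a$ on $[0,b]$, then $\Gamma(f)\le Ca\log(2\ell)$.*

#### 2.2.3 Re-using the sample without bias

Write $f=\sum_jf_j$. For each $j$, average $R$ runs for $f_j$, and add these averages. All runs use **the same sample**, with independent assignments to batches. Call the result $\widehat f$.

Write $\mathbf A=\sum_{i=1}^Np_i\mathbf E_i$, with rank-one eigenprojections $\mathbf E_i$. Using divided differences, define
$$\mathcal D_rf(\mathbf Z_1,\dots,\mathbf Z_r)=\sum_{i_0,\dots,i_r}f[p_{i_0},\dots,p_{i_r}]\,\mathbf E_{i_0}\mathbf Z_1\mathbf E_{i_1}\cdots\mathbf Z_r\mathbf E_{i_r}.$$
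Then $f(\mathbf A+\mathbf Z)=\sum_{r\ge0}\mathcal D_rf(\mathbf Z,\dots,\mathbf Z)$. For an $r$-linear map $\mathcal M$, put
$$\|\mathcal M\|_\nu^2=\sum_{e_1,\dots,e_r}\nu_{e_1}\cdots\nu_{e_r}\|\mathcal M(\mathbf X_{e_1},\dots,\mathbf X_{e_r})\|_F^2.$$

**Lemma 2.2 (Unbiased re-use).** *We have $\mathbb E\widehat f=f(\mathbf A)$ and*
$$\mathrm{Var}(\widehat f)\le\sum_{r\ge1}\frac{r!}{\mu^r}\|\mathcal D_rf\|_\nu^2+\frac1R\sum_j\mathrm{Var}(\text{one run for }f_j). \tag{2}$$

#### 2.2.4 Assembling the estimator

We write a kernel as a fixed polynomial plus the expectation of a random polynomial. The law of the random degree plays the role of the termination law. Each polynomial is split into a function of $(\mathbf I-\mathbf W)/2$ and a function of $(\mathbf I+\mathbf W)/2$. These parts are estimated as in Sec. 2.2.3, from independent samples. Appendices A.4–A.6 specify the decompositions.

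## 3 Theoretical analysis

We begin with polynomials.

**Theorem 3.1 (Polynomial kernels).** *Let $g$ be a polynomial of degree at most $d$, where $d\ge1$, and let $n\ge d^2$. There is a walk scheme that is unbiased on all graphs, takes at most $Cn$ expected steps per node, and has error at most $\Lambda(g)^2/n$. Its output is applied to a vector in expected time $O(Nn\log^4(2d))$.*

Bernstein's inequality gives $\Lambda(g)\le d\|g\|_\infty$. For $\|g\|_\infty\le1$ and $\varepsilon\le1$, error $\varepsilon^2$ therefore costs $O(d^2/\varepsilon^2)$ steps per node, however large the Taylor coefficients are.

Our main result covers every kernel and every accuracy.

**Theorem 3.2 (Two nodes are the worst case).** *Let $n\ge1$. Suppose a walk scheme is unbiased for $g$ on the two-node graphs, takes at most $n$ expected steps per node, and has error at most $\sigma^2$ on them. Then there is a walk scheme that is unbiased for $g$ on all weighted undirected graphs and has error at most $\sigma^2$.*

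*It draws a budget $s\ge2$ from a graph-independent law with $\mathbb Es\le Cn$, and takes $\mathrm{Poisson}(s)$ steps from each node. Given $s$, its output is applied to a vector in expected time $O(Ns\log^5s)$.*

The converse is immediate. Hence the optimal unbiased cost over all graphs is the optimal cost on two nodes, up to an absolute constant.

Let $B_{m,k}(p)=\binom mkp^k(1-p)^{m-k}$. Call $g$ *admissible* if it has an unbiased walk scheme whose error and expected number of steps per node are bounded over all graphs.

**Corollary 3.3 (Which kernels, and at what cost).**

1. *A kernel $g$ is admissible if and only if there are a law $\mathbf P$ on the nonnegative integers with finite mean, numbers $Y_{m,k}$, and $H<\infty$ such that, for all $p\in[0,1]$,*
$$g(1-2p)=\sum_{m,k}\mathbf P(m)Y_{m,k}B_{m,k}(p),\qquad \sum_{m,k}\mathbf P(m)Y_{m,k}^2B_{m,k}(p)\le H. \tag{3}$$
2. *If $g$ is admissible, then $\tilde g\in C^1(\mathbb R)$. Every unbiased scheme with $n$ expected steps per node has error at least $\Lambda(g)^2/(4n)$.*
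3. *If $\tilde g$ has a Hölder continuous derivative, then $g$ is admissible, with expected application time $O_g(N)$.*
4. *If bias is allowed, the optimal error with at most $n$ expected steps per node, $n\ge1$, lies between $c\,\mathrm{osc}_g(n^{-1/2})^2$ and $C\,\mathrm{osc}_g(n^{-1/2})^2$.*

By part 2, Theorem 3.1 is optimal up to a constant for each individual polynomial.

### 3.1 Why the graph drops out

The matrices $\mathbf X_e$ do not commute with $\mathbf A$, so the noise mixes different eigenspaces. The next lemma shows that its effect can still be charged to one eigenvalue at a time.

**Lemma 3.4 (Localization).** *Under (1), for every polynomial $f$, integer $r\ge1$ and $\delta>0$,*
$$\|\mathcal D_rf\|_\nu^2\le C(r+1)^2\delta^{-2r}\sum_{i=1}^N\min\Big(1,\frac{p_i}{\delta^2}\Big)\max_{|\zeta-\sqrt{p_i}|\le4\delta}|f(\zeta^2)|^2,$$
*where the maximum is over complex $\zeta$.*

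Locality matters because (3) bounds a sum over all budgets $m$ at one point $p$. Taking a supremum over $p$ separately for each $m$ could make that sum diverge.

### 3.2 Lower bounds

The quadratic cost persists for algorithms that are more powerful than walk schemes.

**Theorem 3.5 (Adjacency lists do not help).** *Let $d$ be odd and $0<\varepsilon\le1/32$. Consider an adaptive, possibly biased algorithm with step, neighbor, edge-weight and degree queries. If it estimates $T_d(\mathbf W)$ with error at most $\varepsilon^2$ on all simple unweighted regular graphs, then on some arbitrarily large such graphs it makes at least $Nd^2/(256\varepsilon^2)$ expected queries.*

A large stitching degree is also necessary. An *$l$-fold scheme* launches an i.i.d. number of independent walks from each node, with i.i.d. lengths. Neither law depends on the graph or on $N$. Each entry of the output is a sum of terms, and each term depends on the graph only through $N$ and at most $l$ walks. On unweighted regular graphs, GRFs++ of degree $l$ form a $2l$-fold scheme, with or without re-use.

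**Theorem 3.6 (Bounded stitching degree).** *Consider an $l$-fold scheme with $n<\infty$ expected steps per node, on simple unweighted 3-regular graphs.*

1. *If it has error at most $c$ for $T_d$, with $d\ge C$, then $n\ge2^{d/(12l)}/(8d)$.*
2. *If it is unbiased for $g$ with finite error, then $g$ is real-analytic on $[-2\sqrt2/3,\,2\sqrt2/3]$.*

A cost polynomial in $d$ thus needs stitching degree $\Omega(d/\log d)$. Theorem 3.1 uses degree $O(d)$.

## 4 Examples

Corollary 3.3(4) gives the following optimal numbers of steps per node for small error $\varepsilon^2$, with bias allowed. Here $t\ge1$, and $\varphi$ is a fixed nonzero smooth function supported in $[-1/2,1/2]$. The last column follows from parts 2 and 3.

| Kernel | Steps per node | Admissible? |
|---|---|---|
| $\exp(-t(\mathbf I-\mathbf W))$ | $\Theta(t/\varepsilon^2)$ | yes |
| $(\mathbf I+t(\mathbf I-\mathbf W))^{-1}$ | $\Theta(t/\varepsilon^2)$ | yes |
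| $\cos(t\mathbf W)$ | $\Theta(t^2/\varepsilon^2)$ | yes |
| band-pass filter $\varphi(t\mathbf W)$ | $\Theta(t^2/\varepsilon^2)$ | yes |
| $(\mathbf I-\mathbf W)^{1/2}$ | $\Theta(1/\varepsilon^2)$ | no |

For $\alpha>0$, the fractional Laplacian $(\mathbf I-\mathbf W)^\alpha$ is admissible exactly when $\alpha>1/2$. The band-pass filter is admissible, but by Theorem 3.6 no fixed stitching degree estimates it without bias at bounded cost and error.

## 5 Conclusion

For walk schemes, the cost of estimating a kernel on arbitrary graphs is decided by a question about one coin. Stitching, random termination and unbiased re-use attain that cost, with polylogarithmic overhead in arithmetic.

The kernel-by-kernel lower bounds concern walk schemes. We do not claim them for algorithms that read edge weights or stop adaptively, for which we prove the worst-case bound of Theorem 3.5. The constants are large and have not been optimized, and we report no experiments.

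## References

1. K. Choromanski. Taming graph kernels with random features. arXiv:2305.00156.
2. I. Reid, K. Choromanski, E. Berger, A. Weller. General graph random features. arXiv:2310.04859.
3. K. Choromanski, A. Dubey, A. Sehanobish, I. Reid. Computationally-efficient graph modeling with refined graph random features. arXiv:2510.07716.
4. V. Braverman, A. Krishnan, C. Musco. Sublinear time spectral density estimation. STOC 2022.
5. Y. Jin, I. Karmarkar, C. Musco, A. Sidford, A. V. Singh. Faster spectral density estimation and sparsification in the nuclear norm. COLT 2024.
6. Y. Jin, C. Musco, A. Sidford, A. V. Singh. Moments, random walks, and limits for spectrum approximation. COLT 2023.
7. V. de Bassompierre, J.-C. Delvenne, L. Jacques. Random wavelet features for graph kernel machines. arXiv:2602.15711.
8. E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.*, 2019.
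9. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
10. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
11. I. Han, H. Avron, J. Shin. Stochastic Chebyshev gradient descent for spectral optimization. NeurIPS 2018.
12. Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
13. V. Peller. Multiple operator integrals and higher operator derivatives. *J. Funct. Anal.*, 2006.
14. D. Potapov, A. Skripka, F. Sukochev. Spectral shift function of higher order. *Invent. Math.*, 2013.
15. V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. *J. Eur. Math. Soc.*, 2021.
16. R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
17. G. Last, M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 2011.
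18. B. McKay. The expected eigenvalue distribution of a large regular graph. *Linear Algebra Appl.*, 1981.

## A Appendix

We use three classical facts from approximation theory [16] and the Poisson variance identity [17].

- **Jackson's theorem.** For $d\ge1$ there is a polynomial $q$ of degree at most $d$ with $\|g-q\|_\infty\le C\Lambda(g)/d$ and $\Lambda(q)\le\Lambda(g)$.
- **Growth bound.** If $q$ has degree at most $d$ and $|q|\le a$ on $[-1,1]$, then $|q(\cos\theta)|\le ae^{d|\operatorname{Im}\theta|}$ for complex $\theta$. In particular, $|q(z)|\le a(2|z|+1)^d$.
- **Partial sums.** Restricting a trigonometric polynomial of degree $d$ to an interval of frequencies increases its supremum norm by a factor of at most $C\log(2d)$.
- **Poisson identity.** If $F$ is a polynomial in finitely many independent Poisson variables with means $\lambda_e$, then $\mathrm{Var}(F)=\sum_{\alpha\ne0}\frac{\lambda^\alpha}{\alpha!}(\partial_\lambda^\alpha\mathbb EF)^2$, where $\alpha$ runs over multi-indices.

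### A.1 Proof of Lemma 2.1

We have $V_0=1$, $V_1=1-\kappa p$, and $V_{t+1}=(2-\kappa p)V_t-V_{t-1}$. So the noiseless recurrence gives $\mathbf v_t=V_t(\mathbf A)\mathbf x$.

The vectors $\boldsymbol\eta_s=-\kappa(\widehat{\mathbf A}_s-\mathbf A)\mathbf u_s$ are martingale differences. By linearity, the output is
$$f(\mathbf A)\mathbf x+\sum_{s=1}^\ell\Big(\sum_{t\ge s}c_tV_{t-s}(\mathbf A)\Big)\boldsymbol\eta_s. \tag{4}$$
This proves unbiasedness. When $b\sin^2\phi\le1$ we have $|\cos\phi|\ge1/3$. Hence each matrix in parentheses has norm at most $3\Gamma(f)$.

Define the energy $Q(\mathbf u,\mathbf v)=\|\mathbf v\|^2+\kappa\mathbf u^\top\mathbf A(\mathbf u+\mathbf v)$. With $\mathbf u'=\mathbf u+\mathbf v$, expansion gives
$$Q(\mathbf u',\mathbf v-\kappa\mathbf A\mathbf u')=Q(\mathbf u,\mathbf v)=\Big\|\mathbf v-\frac\kappa2\mathbf A\mathbf u'\Big\|^2+\kappa\mathbf u'^\top\mathbf A\Big(\mathbf I-\frac\kappa4\mathbf A\Big)\mathbf u'\ge\frac\kappa9\mathbf u'^\top\mathbf A\mathbf u'.$$
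Let $Q_s=\mathbb EQ(\mathbf u_s,\mathbf v_s)$. The first equality gives $Q_s=Q_{s-1}+\mathbb E\|\boldsymbol\eta_s\|^2$.

By (1), $\mathbb E(\widehat{\mathbf A}_s-\mathbf A)^2\preceq(\ell/\mu)\mathbf A$. Therefore $\mathbb E\|\boldsymbol\eta_s\|^2\le(32\ell/\mu)Q_{s-1}$, and
$$\sum_s\mathbb E\|\boldsymbol\eta_s\|^2=Q_\ell-Q_0\le(e^{32\ell^2/\mu}-1)\|\mathbf x\|^2.$$
The noise terms in (4) are orthogonal. Summing over basis vectors $\mathbf x$ gives the variance bound.

Finally, $f(b\sin^2\phi)\cos\phi=\sum_tc_t\cos((2t+1)\phi)$. The partial-sum bound gives the estimate on $\Gamma(f)$. ∎

### A.2 Proof of Lemma 2.2

Let $\mathcal S$ be the sample, with matrices $\mathbf X^{(1)},\mathbf X^{(2)},\dots$. For distinct $t_1,\dots,t_k$,
$$\mathbb E[\widehat{\mathbf A}_{t_1}\cdots\widehat{\mathbf A}_{t_k}\mid\mathcal S]=\mathbf U_k:=\mu^{-k}\sum_{i_1,\dots,i_k\text{ distinct}}\mathbf X^{(i_1)}\cdots\mathbf X^{(i_k)},$$
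with $\mathbf U_0=\mathbf I$. Every monomial of a run contains each batch at most once. So, if $f(p)=\sum_ka_kp^k$, then
$$\mathbb E[\widehat f\mid\mathcal S]=f^\star:=\sum_ka_k\mathbf U_k.$$
Given $\mathcal S$, the runs are independent. By the law of total variance, $\mathrm{Var}(\widehat f)$ is at most $\mathrm{Var}(f^\star)$ plus the second term of (2).

The entries of $f^\star$ are polynomials in the Poisson counts. Their factorial moments give $\mathbb Ef^\star=f(\sum_e\nu_e\mathbf X_e)$ for arbitrary nonnegative $\nu$, with the $\mathbf X_e$ held fixed. The Poisson identity yields
$$\mathrm{Var}(f^\star)=\sum_{r\ge1}\frac1{r!\mu^r}\sum_{e_1,\dots,e_r}\nu_{e_1}\cdots\nu_{e_r}\|\partial_{\nu_{e_1}}\cdots\partial_{\nu_{e_r}}f(\mathbf A)\|_F^2.$$
Each derivative is the sum of $\mathcal D_rf$ over the $r!$ orderings of $\mathbf X_{e_1},\dots,\mathbf X_{e_r}$. The triangle inequality for $\|\cdot\|_\nu$ gives (2). ∎

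### A.3 Proof of Lemma 3.4

**A contour for each tuple.** For eigenvalues $q_0,\dots,q_r$, substitute $z=\zeta^2$ in the Cauchy formula for divided differences:
$$f[q_0,\dots,q_r]=\frac1{2\pi i}\oint\frac{f(\zeta^2)\,\zeta\,d\zeta}{\prod_k(\zeta^2-q_k)}. \tag{5}$$
Any contour winding once around all the points $\pm\sqrt{q_k}$ may be used.

For $j\in\mathbb Z$, box $j$ is the rectangle $j\delta\le\operatorname{Re}\zeta\le(j+1)\delta$, $|\operatorname{Im}\zeta|\le\delta$. Let $\beta_j(p)=0$ if one of $\pm\sqrt p$ lies in $[(j-1)\delta,(j+2)\delta]$, and let $\beta_j(p)=1$ otherwise. In (5), use the boundary of the union of the boxes with $\prod_k\beta_j(q_k)=0$. This union contains every pole in its interior.

The top and bottom sides of box $j$ occur in the contour with coefficient $1-\prod_k\beta_j(q_k)$. Its left side, oriented upward, occurs with coefficient $\prod_k\beta_j(q_k)-\prod_k\beta_{j-1}(q_k)$.

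Telescope each coefficient into $r+1$ products $\prod_k\chi_{j,k}(q_k)$, indexed by the position $k^*$ at which the difference is taken. The factors take values in $\{0,\pm1\}$ and have two properties.

- **(a)** If $\chi_{j,k}(p)\ne0$, both $\pm\sqrt p$ are at distance at least $\delta$ from the side. This is automatic for horizontal sides. For the left side, $\beta_j$ and $\beta_{j-1}$ both vanish if one of $\pm\sqrt p$ is within $\delta$ of $j\delta$.
- **(b)** The factor $\chi_{j,k^*}$ is supported on the set $\mathcal N_j$ of those $p$ for which one of $\pm\sqrt p$ is within $2\delta$ of $j\delta$.

Thus $2\pi i\,\mathcal D_rf$ is a sum of $3(r+1)$ maps, one for each type of side and each $k^*$. Each has the form
$$\mathcal M=\sum_j\int_{\gamma_j}f(\zeta^2)\,\zeta\,\mathbf R_0\mathbf Z_1\mathbf R_1\cdots\mathbf Z_r\mathbf R_r\,d\zeta,\qquad \mathbf R_k=\chi_{j,k}(\mathbf A)(\zeta^2-\mathbf A)^{-1}.$$
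Here $\gamma_j$ is the chosen side of box $j$, and the inverse is taken only on the support of $\chi_{j,k}$.

**Summing over boxes.** Let $\Delta=\min_\pm|\zeta\pm\sqrt p|$. On the support of any $\chi_{j,k}$, property (a) gives
$$\Delta\ge\delta,\qquad|\zeta^2-p|\ge\Delta\max(|\zeta|,\sqrt p,\delta). \tag{6}$$
Consequently, for each $p$,
$$\sum_{j:\,\chi_{j,0}(p)\ne0}\int_{\gamma_j}\frac{|\zeta|^2}{|\zeta^2-p|^2}|d\zeta|\le\sum_j\int_{\gamma_j}\frac{|d\zeta|}{\max(\Delta,\delta)^2}\le\frac C\delta.$$
In $\mathbf E_i\mathcal M$, the leftmost resolvent is a scalar. Apply Cauchy–Schwarz to that scalar and then sum over $i$:
$$\|\mathcal M\|_\nu^2\le\frac C\delta\sum_j\int_{\gamma_j}|f(\zeta^2)|^2\,\|\chi_{j,0}(\mathbf A)\mathbf Z_1\mathbf R_1\cdots\mathbf Z_r\mathbf R_r\|_\nu^2\,|d\zeta|. \tag{7}$$

**Removing the noise factors.** Put $L_j=(|j|+1)\delta$. On $\gamma_j$ we have $\max(|\zeta|,\delta)\ge L_j/3$. By (6), the operator norms satisfy
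$$\|\mathbf A^{1/2}\mathbf R_k\|\le\frac1\delta,\qquad\|\mathbf R_k\|\le\frac3{\delta L_j}.$$
By (1), every matrix $\mathbf M$ satisfies
$$\sum_e\nu_e\|\mathbf X_e\mathbf M\|_F^2\le\|\mathbf A^{1/2}\mathbf M\|_F^2,\qquad\sum_e\nu_e\|\mathbf M\mathbf X_e\|_F^2\le\|\mathbf M\mathbf A^{1/2}\|_F^2.$$
Remove the factors in (7) from the left up to position $k^*$, and then from the right down to that position. Outer factors are bounded in operator norm. Each removed $\mathbf Z_k$ passes a factor $\mathbf A^{1/2}$ to its inner neighbor. Only position $k^*$ is measured in Frobenius norm.

Let $\tau_j=\sum_{i:\,p_i\in\mathcal N_j}p_i$. By (b), the squared norm in (7) is at most

- $\tau_j\cdot\delta^{-2(r-1)}\cdot9/(\delta L_j)^2$ if $k^*=0$;
- $\delta^{-2(r-2)}\cdot(\tau_j/\delta^2)\cdot9/(\delta L_j)^2$ if $0<k^*<r$;
- $\delta^{-2(r-1)}\cdot9\tau_j/(\delta L_j)^2$ if $k^*=r$.

All three bounds equal $9\delta^{-2r}\tau_j/L_j^2$.

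If $p_i\in\mathcal N_j$, then $p_i/L_j^2\le\min(4,p_i/\delta^2)$, and $\gamma_j$ lies within $4\delta$ of one of $\pm\sqrt{p_i}$. Each $p_i$ belongs to at most ten sets $\mathcal N_j$. Each side has length at most $2\delta$, and $f(\zeta^2)$ is even. Substituting in (7) and adding the $3(r+1)$ maps proves the lemma. ∎

### A.4 Proof of Theorem 3.1

Write $\Lambda=\Lambda(g)$. Constant kernels need no sampling, so assume $g(0)=0$. Then $|g(x)|\le2\Lambda|x|$ on $[-1,1]$.

**Separating the two ends.** Let $\psi=\sum_{k\le4d}B_{8d+1,k}$, so that $\psi(p)+\psi(1-p)=1$. Then $g(\mathbf W)$ is the sum of $g(1-2p)\psi(p)$ evaluated at $(\mathbf I-\mathbf W)/2$ and $g(2p-1)\psi(p)$ evaluated at $(\mathbf I+\mathbf W)/2$.

By symmetry it suffices to treat $f(p)=g(1-2p)\psi(p)$, which has degree at most $10d$. We claim that
$$|f(p)|+\sqrt p\,|f'(p)|\le C\Lambda\qquad(0\le p\le b). \tag{8}$$
For $p\le7/8$, this follows from $0\le\psi\le1$, from $|g(1-2p)|\le2\Lambda|1-2p|$, and from
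$$\sqrt{p(1-p)}\,\Big|\frac{d}{dp}g(1-2p)\Big|\le\Lambda,\qquad|\psi'(p)|=(8d+1)B_{8d,4d}(p)\le C\sqrt d\,e^{-4d(1-2p)^2}.$$
On the disc $|z-1|\le1/7$, multiply the $k$-th term of $\psi$ by $3^{8d+1-2k}\ge1$ to obtain
$$|\psi(z)|\le(|z|/3+3|1-z|)^{8d+1}\le(17/21)^{8d}\le4^{-d}.$$
On the same disc, the growth bound gives $|g(1-2z)|\le2\Lambda4^d$. Hence $|f|\le2\Lambda$ there, and Cauchy's estimate gives (8) on $[7/8,9/8]$.

By (8) and Jackson's theorem on $[0,b]$, we can write
$$f=\sum_{j=0}^Jf_j,\qquad\deg f_j\le2^j,\qquad2^J\le20d,\qquad\max_{[0,b]}|f_j|\le C\Lambda2^{-j}.$$
Use these pieces in Lemma 2.2, with $R=(J+1)^3$ and $\mu=C_0n$ for a large constant $C_0$.

**The term $r=1$.** By (8), $|f[p_i,p_k]|\le C\Lambda/\sqrt{p_i}$ when $p_i>0$. By (1), $\sum_{k,e}\nu_e\|\mathbf E_i\mathbf X_e\mathbf E_k\|_F^2\le p_i$. Hence $\|\mathcal D_1f\|_\nu^2\le CN\Lambda^2$.

**The terms $r\ge2$.** The polynomial $f_j(\zeta^2)$ is bounded by $C\Lambda2^{-j}$ on $[-\sqrt b,\sqrt b]$. This interval contains $[-1,1]$ in its interior, so
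$$|\operatorname{Im}\arccos(\zeta/\sqrt b)|\le C\operatorname{dist}(\zeta,[-1,1]).$$
The growth bound therefore gives $|f_j(\zeta^2)|\le C\Lambda2^{-j}e^{C2^j\delta}$ within distance $4\delta$ of $[0,1]$.

Lemma 3.4 with $\delta=\sqrt r\,2^{-j}$ yields
$$\sqrt{r!}\,\|\mathcal D_rf_j\|_\nu\le C^r\sqrt N\Lambda\,2^{j(r-1)}.$$
The sum over $j$ is geometric, so $r!\|\mathcal D_rf\|_\nu^2\le C^rN\Lambda^2d^{2r-2}$. Since $\mu\ge C_0d^2$, the first term of (2) is at most $CN\Lambda^2/\mu$.

**The runs.** By Lemma 2.1, a run of length $2^j$ for $f_j$ has variance at most $CN(j+1)^2\Lambda^2/\mu$. So the second term of (2) is also at most $CN\Lambda^2/\mu$.

Taking $C_0$ large gives the stated error. There are $(J+1)^4$ runs for each sign, each of expected cost $O(Nn)$. ∎

### A.5 Lifting a coin representation

A representation (3) is the same as an unbiased estimator of $g(1-2p)$ with second moment at most $H$ that flips a $p$-coin $m\sim\mathbf P$ times, with $m$ drawn in advance. Indeed, take the conditional expectation of such an estimator given $m$ and the number $k$ of heads. This conditional expectation does not depend on $p$, and it does not increase the second moment.

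**Lemma A.1.** *If (3) holds, there is an unbiased walk scheme with $\mathbb E\|\widehat{\mathbf K}\|_F^2\le CNH$ on all graphs. It draws $m\sim\mathbf P$, uses intensity $O(m+1)$, and has expected application time $O(N(m+1)\log^5(m+2))$ given $m$.*

*Proof.* Round $m$ up to a power of two that is at least 2, ignore the extra flips, and condition again. We may thus assume that $\mathbf P$ is supported on $\{2,4,8,\dots\}$.

Given $m$, we estimate $g_m(\mathbf W)$ without bias, where $g_m(1-2p)=\sum_kY_{m,k}B_{m,k}(p)$. By (3) and Jensen's inequality,
$$\sum_m\mathbf P(m)g_m(\mathbf W)=g(\mathbf W),\qquad\sum_m\mathbf P(m)\|g_m(\mathbf W)\|_F^2\le NH.$$
It remains to bound the average conditional variance.

Treat the terms with $k\le m/2$ as a polynomial in $(\mathbf I-\mathbf W)/2$. After replacing $k$ by $m-k$, the other terms form a polynomial of the same type in $(\mathbf I+\mathbf W)/2$. It therefore suffices to consider
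$$f_m=\sum_{k\le m/2}y_{m,k}B_{m,k}.$$
Define $h_m(p)=\sum_{k\le m/2}y_{m,k}^2B_{m,k}(p)$ for $0\le p\le7/8$, and $h_m(p)=h_m(1/2)$ for $7/8<p\le b$. Let $H_m=\sup h_m$. Then
$$\sum_m\mathbf P(m)h_m(p)\le H\quad(0\le p\le b),\qquad\mathbf P(m)H_m\le H. \tag{9}$$

**Growth off the real line.** For $0<p\le7/8$, Cauchy–Schwarz gives
$$|f_m(z)|^2\le h_m(p)\Big(\frac{|z|^2}p+\frac{|1-z|^2}{1-p}\Big)^m=h_m(p)\Big(1+\frac{|z-p|^2}{p(1-p)}\Big)^m.$$
For $7/8<p\le b$, apply Cauchy–Schwarz with the weights $B_{m,k}(1/2)$ and insert the factor $4^{m-2k}\ge1$. This gives
$$|f_m(z)|^2\le h_m(p)\big(|z|^2/2+8|1-z|^2\big)^m\le h_m(p)\big(1+72|z-p|^2\big)^m.$$
For the last inequality, the square root of the expression in parentheses is 3-Lipschitz in $z$, and the expression is at most $7/8$ at $z=p$. Now use $(x+y)^2\le\frac87x^2+8y^2$.

In both cases, $|f_m(z)|^2\le h_m(p)\exp(81m|z-p|^2/p)$.

Let $0<\delta\le1$, $p\in[0,b]$ and $|\zeta-\sqrt p|\le4\delta$. With $p'=\max(p,\delta^2)$, we have $|\zeta^2-p'|\le35\delta\sqrt{p'}$. Hence, with $c_1=81\cdot35^2$,
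$$|f_m(\zeta^2)|^2\le h_m(\max(p,\delta^2))\,e^{c_1m\delta^2}. \tag{10}$$

**The first term of (2).** Take $\mu=C_0m$. Only $r\le m$ contributes. Apply Lemma 3.4 and (10) with $\delta_m^2=r/(c_1m)$:
$$\frac{r!}{\mu^r}\|\mathcal D_rf_m\|_\nu^2\le C(r+1)^2\Big(\frac{ec_1}{C_0}\Big)^r\sum_i\min\Big(1,\frac{p_i}{\delta_m^2}\Big)h_m(\max(p_i,\delta_m^2)).$$
Fix $i$ and $r$, and average the summand over $m$ using (9).

- Budgets with $\delta_m^2\le p_i$ contribute at most $\sum_m\mathbf P(m)h_m(p_i)\le H$.
- The others contribute at most $H\sum_{m:\,\delta_m^2>p_i}p_i/\delta_m^2\le2H$, because $m$ runs through powers of two.

For large $C_0$, summing over $i$ and $r$ gives at most $CNH$.

**The second term of (2).** Expand $f_m=\sum_{t\le m}c_tV_t$. Put $\ell_j=2^j\lceil\sqrt m\,\rceil$ for $j\ge0$, and $\ell_{-1}=0$. Let $f_{m,0}$ contain the terms with $t\le\ell_0$. For $j\ge1$ with $\ell_{j-1}<m$, let $f_{m,j}$ contain those with $\ell_{j-1}<t\le\ell_j$.

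Let $F(\phi)=f_m(b\sin^2\phi)\cos\phi$. For $0\le y\le1$ and real $\phi$, the point $\sqrt b\sin(\phi-iy)$ is within $2y$ of $\sqrt b\sin\phi$. So (10) gives
$$|F(\phi-iy)|\le2\sqrt{H_m}\,e^{c_1my^2/2}.$$
The coefficient of $e^{i(2t+1)\phi}$ in $F(\phi-iy)$ is $\frac12c_te^{(2t+1)y}$. Apply the partial-sum bound, and remove the monotone exponential weights by Abel summation. Choosing $y=2\ell_{j-1}/(c_1m)$ gives
$$\Gamma(f_{m,j})\le C\sqrt{H_m}\,(\log m)\exp\Big(-\frac{2\ell_{j-1}^2}{c_1m}\Big).$$
For $C_0\ge64c_1$, Lemma 2.1 shows that runs of lengths $\ell_j$ for these pieces have total variance at most
$$CNH_m\log^2m\,\Big(1+\sum_{j\ge1}e^{-2\ell_{j-1}^2/(c_1m)}\Big)\le CNH_m\log^2m.$$
Take $R=(\log_2m)^4$. By (9), the average of the second term of (2) is at most $CNH\sum_{k\ge1}k^{-2}$.

There are $O(\log^5m)$ runs, each of expected cost $O(Nm)$. ∎

### A.6 Proof of Theorem 3.2

On $\mathbf W_p$, each step changes node with probability $p$, wherever it starts. With $\mathbf a=(1,-1)^\top/\sqrt2$, the variable $Y=\mathbf a^\top\widehat{\mathbf K}\mathbf a$ is therefore an unbiased coin estimator of $g(1-2p)$. Its variance is at most $2\sigma^2$, and its number of flips $m\sim\mathbf P$ has mean at most $2n$.

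Put $p=\sin^2(\theta/2)$. One flip has Fisher information 1 about $\theta\notin\pi\mathbb Z$. By the Cramér–Rao inequality, the trigonometric polynomial $G_m(\theta)=\mathbb E_\theta[Y\mid m]$ satisfies
$$|G_m'(\theta)|^2\le m\,\mathrm{Var}_\theta(Y\mid m).$$
This also holds on $\pi\mathbb Z$, where $G_m'$ vanishes. By Cauchy–Schwarz,
$$\sum_{m\ge m_0}\mathbf P(m)|G_m'(\theta)|\le\Big(2\sigma^2\sum_{m\ge m_0}m\mathbf P(m)\Big)^{1/2}.$$
The differentiated series for $\tilde g=\sum_m\mathbf P(m)G_m$ thus converges uniformly, and
$$\tilde g\in C^1(\mathbb R),\qquad\Lambda(g)^2\le4n\sigma^2. \tag{11}$$

Let $d=\lceil\sqrt n\,\rceil$. Jackson's theorem gives a polynomial $q$ of degree at most $d$ with $\|g-q\|_\infty\le C\sigma$ and $\Lambda(q)^2\le4n\sigma^2$. Theorem 3.1 estimates $q(\mathbf W)$ without bias, with error at most $4\sigma^2$ and $O(n)$ steps per node.

On two nodes, that scheme gives a coin estimator $Y_q$ of $q(1-2p)$ with variance at most $8\sigma^2$. Take $Y$ and $Y_q$ independent. Then $Y-Y_q$ is unbiased for $(g-q)(1-2p)$ and uses $O(n)$ expected flips. Its second moment is at most $10\sigma^2+\|g-q\|_\infty^2\le C\sigma^2$.

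Lemma A.1 now estimates $(g-q)(\mathbf W)$ on all graphs, with error at most $C\sigma^2$. Add the estimate of $q(\mathbf W)$, and average a constant number of independent copies to bring the error down to $\sigma^2$. The budget $s$ is the sum of the intensities used. The time bound follows by adding the bounds for the parts. ∎

### A.7 Proof of Corollary 3.3

**Parts 1 and 2.** The necessity of (3) follows from the coin estimator $Y$ above, and its sufficiency is Lemma A.1. Part 2 is (11).

**Part 3.** Suppose $\tilde g'$ is $\alpha$-Hölder. Jackson's theorem for such functions [16] gives $g=\sum_{j\ge0}g_j$, with $\deg g_j\le2^j$ and $a_j=\|g_j\|_\infty=O(2^{-j(1+\alpha)})$.

Theorem 3.1 with $n=4^j$ estimates $g_j(\mathbf W)$ with second moment at most $2Na_j^2$. Choose $j$ with probability $\pi_j$ proportional to $2^{-j(2+\alpha)}$, and divide that estimate by $\pi_j$. The result is unbiased. Both $\sum_ja_j^2/\pi_j$ and $\sum_j\pi_j4^j(j+1)^4$ converge, which bounds the error and the time.

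**Part 4, upper bound.** Average $\tilde g$ over centered windows of length $1/d$ and apply Jackson's theorem. This gives a polynomial $q$ of degree at most $d$ with
$$\|g-q\|_\infty\le C\,\mathrm{osc}_g(1/d),\qquad\Lambda(q)\le d\,\mathrm{osc}_g(1/d).$$
Apply Theorem 3.1 with $d=\lfloor\sqrt{n/C}\rfloor$, and use the subadditivity of $\mathrm{osc}_g$. If $n<C$, output $g(0)\mathbf I$ instead.

**Part 4, lower bound.** Take $\theta,\theta'\in[0,\pi]$ with $|\theta-\theta'|\le n^{-1/2}$. The corresponding coins have Hellinger affinity $\cos((\theta-\theta')/2)\ge1-1/(8n)$. The transcript laws $P,P'$ on two nodes therefore have affinity at least $1-\mathbb Em/(8n)\ge3/4$. If the error is $\sigma^2$, Cauchy–Schwarz gives
$$\tfrac34|\tilde g(\theta)-\tilde g(\theta')|\le\int\big(|Y-\tilde g(\theta)|+|Y-\tilde g(\theta')|\big)\sqrt{dP\,dP'}\le2\sqrt2\,\sigma.\qquad∎$$

### A.8 Proofs of Theorems 3.5 and 3.6

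Take a $D$-regular base graph of large girth on $N_0$ nodes. Give its edges independent uniform signs $s_e$, and let $\mathbf S$ be the signed adjacency matrix. The associated 2-lift has $N=2N_0$ nodes $(u,\pm1)$, and joins $(u,a)$ to $(v,as_{uv})$.

Let $\mathbf J$ be the natural isometry onto functions that are odd in the second coordinate. Then $\mathbf J^\top g(\mathbf W)\mathbf J=g(\mathbf S/D)$. It suffices to bound from below the error of $\widehat{\mathbf M}=\mathbf J^\top\widehat{\mathbf K}\mathbf J$, averaged over the signs.

*Proof of Theorem 3.5.* Take $D=\lfloor d^2/(16\varepsilon^2)\rfloor$ and girth greater than 6. Then $\eta=d^2/D$ satisfies $16\varepsilon^2\le\eta\le1/32$.

Each query reveals at most one sign. Suppose the expected number of queries is at most $N_0D/4$. On average, at least half of the signs then remain unread, and they are uniform given the transcript. Since $|T_d'(0)|=d$,
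$$\mathbb E\|\widehat{\mathbf M}-T_d'(0)\mathbf S/D\|_F^2\ge N_0\eta/2.$$
From $T_d(x)=\pm\sin(d\arcsin x)$ we get $|T_d(x)-T_d'(0)x|\le2|dx|^3$. Counting closed walks in a tree gives $\operatorname{tr}\mathbf S^6\le5N_0D^3$. The nonlinear remainder thus has squared Frobenius norm at most $20N_0\eta^3$.

By the triangle inequality, the error is at least
$$\frac\eta2\big(2^{-1/2}-\sqrt{20}\,\eta\big)^2>\varepsilon^2.$$
So some lift requires more than $ND/8\ge Nd^2/(256\varepsilon^2)$ expected queries. ∎

*Proof of Theorem 3.6.* Take $D=3$. On the infinite 3-regular tree, let $k_r$ be the entry of $g(\mathbf W)$ between nodes at distance $r\ge1$. Then $a_r=(3\cdot2^{r-1})^{1/2}k_r$ is the coefficient of $g$ along the $r$-th orthonormal polynomial of the Kesten–McKay measure [18]. This measure is supported on $[-\rho,\rho]$, where $\rho=2\sqrt2/3$, and has density comparable to $\sqrt{\rho^2-x^2}$.

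Fix base nodes $u,v$ at distance $r$, with geodesic $\gamma$, and put $s_\gamma=\prod_{e\in\gamma}s_e$. As the girth grows,
$$\mathbb E[s_\gamma\,g(\mathbf S/3)_{uv}]\to k_r$$
uniformly in $u,v$. This is exact for polynomials once the girth is large, and follows for continuous $g$ by uniform approximation.

Let $\Xi$ consist of the starting nodes of all walks, their projections to the base graph, and any auxiliary randomness. It is independent of the signs. Given $\Xi$, each walk depends only on the signs of the edges it traverses. Hence
$$Z=\mathbb E[s_\gamma\widehat{\mathbf M}_{uv}\mid\Xi]$$
vanishes unless at most $l$ walks together cover $\gamma$.

We bound the probability of such a cover. By double stochasticity, the expected number of projected steps leaving any base node is $2n$. The part due to walks longer than $L$ tends to zero as $L\to\infty$, uniformly in the graph.

If the girth exceeds $L+r$, a walk of length at most $L$ meets $\gamma$ in a subpath. A cover by $l$ such walks therefore includes a walk that joins the ends of a subpath of length $t=\lceil r/l\rceil$. There are at most $2r$ oriented subpaths of this length. On the tree, the probability of ever reaching a specified node at distance $t$ is $2^{-t}$. The covering probability is thus at most $q_r+o(1)$, where
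$$q_r=\min(1,\,4rn2^{-r/l}).$$

The mean squared error of the entry $(u,v)$ is at least that of its $s_\gamma$-coefficient $Z$. Let $\sigma^2$ be the error of the scheme. Sum over pairs at bounded distance, and let $L$ and the girth tend to infinity. This gives
$$2\sigma^2\ge\sum_{r\ge1}a_r^2(1-q_r). \tag{12}$$
If the scheme is unbiased, the inequality $(\mathbb EZ)^2\le\Pr(Z\ne0)\,\mathbb EZ^2$ gives in the same way
$$a_r^2\le q_r(2\sigma^2+a_r^2). \tag{13}$$

For part 1, the zeros of $T_d$ in $[-1/2,1/2]$ delimit at least $d/6-2$ disjoint pairs of adjacent intervals. A polynomial of degree at most $d/12$ changes sign inside at most $d/12$ of these pairs. In each remaining pair, its product with $T_d$ is nonpositive on one of the two intervals. That interval contributes at least $c/d$ to their squared $L^2$ distance. Hence $\sum_{d/12<r\le d}a_r^2\ge c$ for large $d$.

If $\sigma^2$ is a small enough constant, (12) forces $q_r>1/2$ for some $r$ in this range. This gives $n\ge2^{d/(12l)}/(8d)$.

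For part 2, (13) shows that $a_r$ decays geometrically. Each orthonormal polynomial is a bounded combination of two Chebyshev polynomials of the second kind in $x/\rho$, so it is $O(r+1)$ on $[-\rho,\rho]$. Thus $g$ has uniform polynomial approximations on this interval with geometrically decreasing error. By Bernstein's theorem [16], it is real-analytic there. ∎
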